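# The limit of convex relaxation in sparse approximation with a random overcomplete basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $\ell_1$-based method of sparse approximation can be improved by other convex programs. A vector in $\mathbb R^M$ is fitted by least squares to $rM$ columns of an independent $M\times N$ Gaussian matrix, where $M\to\infty$ at fixed $r<1$ and $\alpha=M/N<1$. The columns are selected by an arbitrary rule from the least-norm primal–dual solution of a convex program. The loss and the penalty are also arbitrary, except that they may not depend on the matrix. We obtain the smallest achievable distortion for every $\alpha$ and $r$. It is attained by running the LASSO with too many active columns and keeping the largest coefficients, and it is always strictly below the distortion of the usual $\ell_1$-based method. At $\alpha=r=1/2$ the two differ by a factor of about $2.7$. We then allow a fixed number $T$ of programs, each chosen after the earlier solutions have been seen. The optimal distortion is of order $[\ln(1/\alpha)]^{-T}$ as $\alpha\to0$. Hence no fixed number of such programs works with a basis whose overcompleteness is polynomial in the inverse distortion.

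## I. Introduction

Sparse approximation represents data by a few vectors taken from an overcomplete basis. Finding the best vectors is NP-hard [1], and a common substitute is to solve a convex program, such as the LASSO [2], and read a support from its solution.

Nakanishi-Ohno, Obuchi, Okada and Kabashima [3] measured the cost of this substitution for a Gaussian basis of aspect ratio $\alpha$ at compression rate $r$. According to their replica analysis, exhaustive search has a distortion of order $\alpha^{2r/(1-r)}$ as $\alpha\to0$, whereas the LASSO followed by least squares (LS) reaches only the order $1/\ln(1/\alpha)$. Their experiments also placed orthogonal matching pursuit well ahead of the LASSO, and they suggested that greedy algorithms suit this problem better than convex relaxations do.

That evidence concerns one penalty, one loss and one way of extracting a support. A nonseparable penalty might do better. So might a rule that uses the dual solution, or a second program built from the solution of the first.

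In this study, we optimize over all of these choices. The restriction is that the basis is accessed only through a fixed number of programs of the form $\min_x\{\ell(Ax)+R(x)\}$. For one program, we find the exact optimal trade-off between distortion and compression rate in the large-system limit, together with a method that attains it. This method strictly improves on the $\ell_1$-based method of [3], but the logarithmic law persists. For several programs, we show that each one contributes exactly one power of the logarithm.

Section II defines the methods and reviews related work. Section III treats a single program, and section IV treats repeated programs. Section V concludes. Detailed proofs are given in the appendices.

## II. Problem setting

### A. Sparse approximation with a Gaussian basis

Let $y\in\mathbb R^M\setminus\{0\}$ be fixed, and let $A\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1)$ entries. For a set $S$ of $k$ columns, the relative distortion after LS is

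$$
D(S)=\min_{v\in\mathbb R^S}\frac{\|y-Av\|^2}{\|y\|^2},
$$

where $\mathbb R^S$ is the space of vectors supported on $S$. This quantity does not depend on the scale of $A$. For the independent Gaussian data of variance $\sigma_y^2$ in [3], the distortion $\epsilon$ used there is asymptotic to $\sigma_y^2D(S)/2$.

We let $M\to\infty$ with $M/N\to\alpha\in(0,1)$ and $k/M\to r\in(0,1)$, and write $L=\ln(1/\alpha)$. The limit $\alpha\to0$ is always taken afterwards. An event holds *with high probability* (w.h.p.) if it fails with probability at most $\exp(-cM)$ for all large $M$. This bound is uniform in $y$ and in the method, but may depend on the fixed parameters and tolerances.

### B. Methods

#### 1. Convex methods

A *convex program* is a problem

$$
\min_x\{\ell(Ax)+R(x)\},\tag{1}
$$

where $\ell$ and $R$ are closed proper convex functions, which may take the value $+\infty$. A primal–dual solution is a pair $(x,w)$ such that

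$$
A^{\rm T}w\in\partial R(x),\qquad -w\in\partial\ell(Ax).\tag{2}
$$

The *output* of the program is $(x,w,Ax,A^{\rm T}w)$ for the solution of least norm, or the symbol $\infty$ if there is no solution. Some convention for ties is necessary, since otherwise a solver for $\ell=R=0$ could return the result of exhaustive search.

A *$T$-round convex method* solves $T$ programs in succession and then selects a set $S$ of size $k$. Each program, and the set $S$, may depend in any measurable way on $y$, on the earlier outputs and on independent randomness. They may not depend on $A$ in any other way.

No smoothness, symmetry or separability is assumed, and computational cost is ignored. One round includes basis pursuit, the elastic net, group and sorted $\ell_1$ penalties, and correlation screening. Several rounds include reweighted $\ell_1$ minimization [4].

#### 2. Pruned $\ell_1$ method

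For $t>0$, the *pruned $\ell_1$ method* solves the square-root LASSO [5],

$$
\min_x\{\|y-Ax\|+t\|x\|_1\}.\tag{3}
$$

It keeps the $k$ columns with the largest $|x_i|$, breaking ties by $|(A^{\rm T}w)_i|$. A solution with nonzero residual also solves the ordinary LASSO with coefficient $t\|y-Ax\|$.

### C. Related work

The formulas of [3] rest on the replica method. Covering bounds for arbitrary bases, with no restriction on how the support is found, appear in [6,7].

The closest lower bound is that of Celentano and Montanari [8]. They bound the estimation error of symmetric convex penalties under quadratic loss, and we share their use of the regularity of proximal maps. Their bound concerns the convex estimator itself. Here the estimator is followed by an arbitrary selection and a new fit on the same matrix, and possibly by further programs. Thresholding a convex estimator, with or without refitting, is a familiar procedure [9,10]. Our contribution is its exact optimality for sparse approximation, and the law for several rounds.

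Our tools have several sources. The auxiliary problem in Appendix A is Gordon's [11], whose use for convex programs was developed in [12,13]. We compare densities, in the spirit of the Kac–Rice analysis in [14], after adding a random linear term as in [15]. Successive conditioning of a Gaussian matrix is standard for message passing [16], and was used for successive regressions in [17].

## III. Analysis of a single convex program

### A. Optimal performance in the limit $M\to\infty$

Let $\varphi$ be the standard normal density, and set

$$
Q(t)=\int_t^\infty\varphi(z)\,dz,\qquad \langle F\rangle=\frac2\alpha\int_0^\infty F(z)\varphi(z)\,dz.
$$

Define $0<t_0<\beta$ by $2Q(t_0)=\alpha$ and $2Q(\beta)=\alpha r$. For $t\in[t_0,\beta]$, put

$$
d=\frac{2Q(t)}\alpha\in[r,1],\qquad P=\langle(z-t)_+^2\rangle,\qquad U=\frac{2\varphi(\beta)}\alpha,
$$

and

$$
\mathcal D(t)=(1-r)\left[1-\frac{\beta U(1-P)}{(1-r+tU)^2-\beta U(1-r+rt^2)}\right],\qquad
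\mathcal D_*=\min_{t_0\le t\le\beta}\mathcal D(t).\tag{4}
$$

**Theorem 1.** *Fix $\alpha,r\in(0,1)$ and $\delta>0$.*

*(a) Every one-round convex method satisfies $D(S)\ge\mathcal D_*-\delta$ w.h.p.*

*(b) For each fixed $t\in(t_0,\beta]$, the pruned $\ell_1$ method satisfies $|D(S)-\mathcal D(t)|\le\delta$ w.h.p.*

*(c) The minimum in (4) is attained at some $t_*\in(t_0,\beta)$, and $0<\mathcal D_*<\mathcal D(\beta)$.*

By a union bound, (a) also holds for the best of $\exp(o(M))$ methods. Tuning parameters on a grid of polynomial size therefore does not help.

The proof has three steps. Appendix A shows that a program reveals essentially one Gaussian vector $Z\in\mathbb R^N$ and one in $\mathbb R^M$, while the rest of the matrix remains nearly Gaussian. It also shows that, after rescaling, the solution obeys the inequalities satisfied by nondecreasing 1-Lipschitz functions of the coordinates of $Z$. Appendix B then solves the resulting scalar problem. That problem is nonconvex because of the support selection, but its global optimum is a soft threshold.

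### B. Comparison in the trade-off relation

The solution of (3) has about $dM$ nonzero entries. At $t=\beta$ we have $d=r$, so asymptotically nothing is pruned. This is the $\ell_1$-based method with LS of [3], with its coefficient fixed at the limiting value. Part (c) shows that this choice is never optimal.

For $\alpha=r=1/2$, evaluation of (4) gives the following values.

| Method | $t$ | Active columns before pruning | Relative distortion |
|---|---|---|---|
| LASSO and LS | $1.150$ | $0.50M$ | $0.126$ |
| Optimal one-round method | $0.735$ | $0.92M$ | $0.047$ |

The gain is about $4.3$ dB. The image experiment in [3] found a $5.3$ dB advantage for orthogonal matching pursuit at the same $\alpha$ and $r$. That experiment has $M=64$, so the comparison is only indicative.

#### The limit of large overcompleteness

**Theorem 2.** *For fixed $r\in(0,1)$, as $\alpha\to0$,*

$$
\mathcal D_*\sim\frac{(1-r)(r^{-1}-r+2\ln r)}{2\ln(1/\alpha)},\qquad
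\mathcal D(\beta)\sim\frac{(1-r)^3}{2r\ln(1/\alpha)}.\tag{5}
$$

At $r=1/2$, the ratio of the two constants is about $0.227$. If the unpruned method needs overcompleteness $N/M=K$ for a small target distortion, the optimal method needs only about $K^{0.227}$. The requirement nevertheless remains exponential in the inverse distortion for every one-round method.

## IV. Examination of repeated convex programs

**Theorem 3.** *For each $r\in(0,1)$ there is $c_r>0$ with the following property. Fix $T\ge1$, and let $\alpha$ be sufficiently small in terms of $r$ and $T$. Then every $T$-round convex method satisfies*

$$
D(S)\ge\left(\frac{c_r}{\ln(1/\alpha)}\right)^T\quad\text{w.h.p.},\tag{6}
$$

*and some $T$-round convex method satisfies*

$$
D(S)\le\left(\frac{T}{2r\ln(1/\alpha)}\right)^T\quad\text{w.h.p.}\tag{7}
$$

For fixed $r$ and $T$, the basis size required for a small relative distortion $\hat D$ is thus

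$$
N_{\rm req}=M\exp\big(\Theta(\hat D^{-1/T})\big).
$$

The upper bound is attained by a stagewise greedy procedure of the type in [18], in which every program is an LS fit. Arbitrary convex programs can therefore improve on that procedure by at most a factor depending on $r$ and $T$. Both bounds are proved in Appendix C.

## V. Conclusion

We have found the optimal trade-off for support selection by one convex program with a Gaussian basis. Pruning the LASSO attains it, and no other loss, penalty or selection rule gives a further gain. With a fixed number $T$ of programs, the optimal distortion has order $[\ln(1/\alpha)]^{-T}$.

The sharp constant for $T\ge2$ remains open. Our bounds also do not cover a number of rounds growing with $M$, or penalties constructed directly from $A$, such as semidefinite relaxations involving $A^{\rm T}A$.

## Appendix A: Reduction to Gaussian vectors

We normalize $\|y\|=1$ and condition on the method's independent randomness. Constants may depend on $\alpha,r,T$ and the stated parameters, but never on the programs. We write $P_V$ for the orthogonal projection onto $V$.

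### 1. What one program reveals

Let $\mathcal X\subset\mathbb R^N$ and $\mathcal W\subset\mathbb R^M$ be subspaces of dimension $j\le T$. Suppose that $A=A_0+G$, where $A_0$ is deterministic, $P_{\mathcal W^\perp}A_0P_{\mathcal X^\perp}=0$, and $G$ is a standard Gaussian map from $\mathcal X^\perp$ to $\mathcal W^\perp$, extended by zero. In the first round, $j=0$ and $A_0=0$.

Fix a program, and let $\zeta$ be its least-norm solution $(x,w)$, or $\infty$. Write $x'=P_{\mathcal X^\perp}x$ and $w'=P_{\mathcal W^\perp}w$.

Call $\psi:\mathbb R^2\to\mathbb R$ a *test function* if $|\psi(p)-\psi(q)|\le C(1+\|p\|+\|q\|)\|p-q\|$ and

$$
\underline\psi=\inf_\eta\mathbb E\,\psi(\eta(z),z)>-\infty .
$$

Here $z\sim\mathcal N(0,1)$, and $\eta$ ranges over nondecreasing 1-Lipschitz functions.

**Lemma 4.** *On an extended probability space there are $e,Z\in\mathcal X^\perp$ and $f,g\in\mathcal W^\perp$, with $\|e\|=\|f\|=1$, such that*

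$$
G=fZ^{\rm T}+ge^{\rm T}+B,\qquad B=\Pi_fG\Pi_e,
$$

*where $\Pi_e$ and $\Pi_f$ project onto $(\mathcal X+\mathbb Re)^\perp$ and $(\mathcal W+\mathbb Rf)^\perp$. With $a=-g\cdot f$, $b=Z\cdot e$ and $X=ae$, the following hold.*

*(i) We have $a,b\ge0$. Unless $\zeta=\infty$, we also have $x'=\|x'\|e$ and $w'=\|w'\|f$.*

*(ii) An event concerning $(\zeta,e,f,Z,g,B)$ has probability at most $CM\sqrt p$. Here $p$ is its probability when $B$ is replaced by $\Pi_f\tilde G\Pi_e$, for an independent copy $\tilde G$ of $G$.*

*(iii) An event concerning $(Z,g)$ has probability at most $C\sqrt{Mp}$. Here $p$ is its standard Gaussian measure in $\mathcal X^\perp\times\mathcal W^\perp$.*

*(iv) Fix a test function $\psi$, constants $K,\delta>0$, and $\mu\in\mathbb R^N$ with $\|\mu\|\le K\sqrt M$. Then w.h.p.*

$$
\frac1M\sum_i\psi(\mu_i+X_i,Z_i)\ge\frac{\underline\psi}{\alpha}-\delta.\tag{A1}
$$

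*All bounds are uniform in $\mathcal X,\mathcal W,A_0$ and $\mu$.*

*Proof.* Put $\ell^\circ(w)=\ell^*(-w)$, where $\ell^*$ is the convex conjugate. Until Step 5, suppose that $R$ and $\ell^\circ$ are smooth, with Hessians bounded above and below by positive multiples of the identity. Replace (2) by

$$
\Gamma(x,w;A):=\big(\nabla R(x)-A^{\rm T}w,\ \nabla\ell^\circ(w)+Ax\big)=\xi,\tag{A2}
$$

where $\xi=(\xi_1,\xi_2)$ is an independent Gaussian vector with density $p_\xi$.

**Step 1: two densities.** The map $\Gamma(\cdot\,;A)$ is a strongly monotone diffeomorphism. Hence $(x,w,G)$ has density $p_\xi(\Gamma)J$ with respect to Lebesgue measure times the law of $G$, where

$$
J=\det\begin{pmatrix}H_1&-A^{\rm T}\\A&H_2\end{pmatrix},\qquad H_1=\nabla^2R(x),\quad H_2=\nabla^2\ell^\circ(w).
$$

For fixed $(x,w)$, let $e=x'/\|x'\|$ and $f=w'/\|w'\|$, and decompose $G$ orthogonally as

$$
G=\gamma fe^{\rm T}+fZ_\perp^{\rm T}+g_\perp e^{\rm T}+B.
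$$

Under the reference measure, $\gamma,Z_\perp,g_\perp,B$ are independent and standard Gaussian. The value of $\Gamma$ does not involve $B$.

In the *auxiliary problem*, $Z$ and $g$ are independent standard Gaussian vectors, and $A$ in (A2) is replaced by $\bar A=A_0+fZ^{\rm T}+ge^{\rm T}$. This gives the stationarity equation of

$$
\mathcal L_Z(x,w)=R(x)-\ell^\circ(w)-\xi_1\cdot x+\xi_2\cdot w-w\cdot A_0x-\|w'\|\,Z\cdot x-\|x'\|\,g\cdot w .
$$

We count only solutions with $a,b>0$. At such a solution, $\mathcal L_Z(\cdot,w)$ is strictly convex and $\mathcal L_Z(x,\cdot)$ is strictly concave, so there is at most one. The resulting subprobability law of $(x,w,Z,g)$ has density $p_\xi(\Gamma)J_{\rm aux}\mathbf 1_{a,b>0}$ with respect to Lebesgue measure times the law of $(Z,g)$, where

$$
J_{\rm aux}=\det\begin{pmatrix}H_1+\bar a\Pi_e&-\bar A^{\rm T}\\\bar A&H_2+\bar b\Pi_f\end{pmatrix},\qquad
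\bar a=a\frac{\|w'\|}{\|x'\|},\quad\bar b=b\frac{\|x'\|}{\|w'\|}.
$$

Identify $Z=be+Z_\perp$, $g=-af+g_\perp$ and $\gamma=b-a$. Then $A=\bar A+B$, and the two values of $\Gamma$ agree. With $\kappa=ab$, the map $(a,b)\mapsto(\gamma,\kappa)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$, and

$$
\sqrt{2\pi}\,(a+b)\varphi(a)\varphi(b)\,da\,db=\varphi(\gamma)\exp(-\kappa)\,d\gamma\,d\kappa.\tag{A3}
$$

**Step 2: the mean of $J$.** Let $\mathsf J$ be the matrix defining $J$, evaluated at $B=0$. Its symmetric part is positive definite, so all principal minors of $\mathsf J^{-1}$ are positive. Use orthonormal bases adapted to $\Pi_e$ and $\Pi_f$. Let $s_n$ be the sum of the principal minors of $\mathsf J^{-1}$ formed from exactly $n$ indices in the range of $\Pi_e$ and $n$ in the range of $\Pi_f$.

Expand $J_{\rm aux}$ and discard the terms with unequal powers of $\bar a$ and $\bar b$. This gives

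$$
J_{\rm aux}\ge\det\mathsf J\sum_ns_n\kappa^n.
$$

Next, expand $J/\det\mathsf J$ by the Cauchy–Binet formula in the minors of $\left(\begin{smallmatrix}0&-B^{\rm T}\\B&0\end{smallmatrix}\right)$. Each nonzero minor is, up to sign, a product of two minors of $B$. Distinct minors of $B$ are orthogonal in $L^2$, and one of order $n$ has second moment $n!$. Only the principal terms survive, and

$$
\mathbb E_BJ=\det\mathsf J\sum_ns_n\,n!\le\int_0^\infty\exp(-\kappa)J_{\rm aux}\,d\kappa.\tag{A4}
$$

In the original problem, given $(x,w,\gamma,Z_\perp,g_\perp)$, draw $\kappa$ independently of $B$ with density proportional to $\exp(-\kappa)J_{\rm aux}$. This defines $a,b,Z,g$ and gives (i). By (A3) and (A4), the law of $(x,w,Z,g)$ is at most $\sqrt{2\pi}(a+b)$ times the auxiliary law. Since $a+b\le\|g\|+\|Z\|$, the Cauchy–Schwarz inequality gives

$$
\mathbb P(E)\le C\sqrt{M\,\mathbb P_{\rm aux}(E)}\tag{A5}
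$$

for every event $E$ concerning $(x,w,Z,g)$. This proves (iii).

**Step 3: the second moment of $J$.** Take the Schur complement of the $2j+2$ coordinates on which $\Pi_e$ and $\Pi_f$ vanish. Up to a positive factor independent of $B$, the determinant $J$ equals

$$
\det\begin{pmatrix}\tilde H_1&-(B+F)^{\rm T}\\B+F&\tilde H_2\end{pmatrix}.
$$

Here $\tilde H_1,\tilde H_2$ are symmetric positive definite, $\operatorname{rank}F\le2j+2$, and none of these matrices depends on $B$. In eigenbases of $\tilde H_1$ and $\tilde H_2$, Cauchy–Binet writes this determinant as a positive combination of squared minors of $B+F$.

Consider one such minor $\Delta$. After a singular value decomposition of the corresponding block of $F$, it is a linear combination of at most $4^{j+1}$ distinct minors of a standard Gaussian matrix. These are orthogonal. A Gaussian determinant of order $n<M$ has second moment $n!$ and fourth moment $n!(n+2)!/2$, so its squared $L^4$ norm is at most $M$ times its squared $L^2$ norm. Therefore

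$$
\|\Delta^2\|_{L^2}\le4^{j+1}M\,\mathbb E\Delta^2,\qquad\text{and hence}\qquad\|J\|_{L^2}\le4^{j+1}M\,\mathbb E_BJ.
$$

The conditional law of $B$ has density $J/\mathbb E_BJ$ with respect to the Gaussian law. Cauchy–Schwarz proves (ii).

**Step 4: proof of (iv).** By (A5), it suffices to treat the auxiliary problem. Condition on $\xi$ and on $g$, with $\|g\|\le2\sqrt M$.

First let $Y(Z)$ be the projection of $Z$ onto a fixed closed convex set $\mathcal K\subset\mathcal X^\perp$ contained in the ball of radius $2\sqrt M$. Write $Z=P_{\mathcal X^\perp}Z^\circ$, with $Z^\circ$ standard Gaussian in $\mathbb R^N$. Then $Y(Z)=Y(Z^\circ)$, and $Y_i$ is nondecreasing and 1-Lipschitz in $Z_i^\circ$. Conditioning on the other coordinates gives

$$
\mathbb E\sum_i\psi(\mu_i+Y_i,Z_i^\circ)\ge N\underline\psi.
$$

The sum grows at most quadratically, and it is $C\sqrt M$-Lipschitz on $\|Z^\circ\|\le2\sqrt N$. Also, $\|Z-Z^\circ\|/\sqrt M$ is smaller than any fixed tolerance w.h.p. Gaussian concentration shows that $Y$ satisfies (A1), with $\delta/2$ in place of $\delta$, w.h.p. uniformly in $\mathcal K$.

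We now compare $X$ with such a projection. Suppose that $Z$ and $\tilde Z$ have auxiliary solutions $(x,w)$ and $(\tilde x,\tilde w)$, with saddle values $V\le\tilde V$. Concavity gives $\mathcal L_Z(x,\tilde w)\le V$. Convexity, with the contribution of the term $\|x'\|$ retained, gives

$$
\mathcal L_{\tilde Z}(x,\tilde w)\ge\tilde V+\tilde a\|\tilde w'\|\|x'\|(1-e\cdot\tilde e).
$$

Subtraction yields $e\cdot(Z-\tilde Z)\ge\tilde a(1-e\cdot\tilde e)$. Equivalently,

$$
(X-\tilde X)\cdot(\tilde Z-\tilde X)\le a(b-\tilde a)-\tilde a(\tilde b-\tilde a).\tag{A6}
$$

Restrict to $\|Z\|\le2\sqrt N$, and divide the range of $(a,b)$ into a bounded number of squares of side $\nu\sqrt M$. Let $\mathcal B$ be the set of $Z$ whose auxiliary solution lies in a given square and violates (A1). Split $\mathcal B$ at a median saddle value into a lower part $\mathcal B_-$ and an upper part $\mathcal B_+$, each with at least half its measure.

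Take $\mathcal K$ to be the closed convex hull of $\{X(Z):Z\in\mathcal B_-\}$, and put

$$
\Phi(Z)=\max_{Y\in\mathcal K}\{Z\cdot Y-\|Y\|^2/2\}.
$$

The maximizer is $Y(Z)$. The function $\Phi$ is $2\sqrt M$-Lipschitz, so it is within $\nu M$ of its mean w.h.p.

Unless $\mathcal B$ has exponentially small measure, we can choose $Z\in\mathcal B_-$ and $\tilde Z\in\mathcal B_+$ at which both concentration statements hold. Then

$$
\Phi(\tilde Z)\ge ab-a^2/2-2\nu M\ge\tilde Z\cdot\tilde X-\|\tilde X\|^2/2-C\nu M.
$$

By (A6) and convexity, $Y=Y(\tilde Z)$ satisfies $(Y-\tilde X)\cdot(\tilde Z-\tilde X)\le C\nu M$. Consequently,

$$
\tfrac12\|Y-\tilde X\|^2=\tilde Z\cdot\tilde X-\tfrac12\|\tilde X\|^2-\Phi(\tilde Z)+(Y-\tilde X)\cdot(\tilde Z-\tilde X)\le2C\nu M,
$$

where $C$ does not depend on $\nu$. For small $\nu$ this is impossible, because $Y$ satisfies (A1) with $\delta/2$ and $\tilde X$ violates it with $\delta$. Summing over the squares proves (iv).

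**Step 5: general programs.** Fix $A$, and write (2) as $0\in\partial\Psi(\zeta)+\mathsf S\zeta$, where $\Psi(x,w)=R(x)+\ell^\circ(w)$ and $\mathsf S$ is skew-symmetric. This operator is maximal monotone. Let $\zeta_\tau$ be its zero after $\tau$ times the identity has been added. As $\tau\downarrow0$, the point $\zeta_\tau$ converges to the least-norm zero if one exists, and to infinity otherwise [19, Theorem 23.44].

Put $\sigma=\tau^2$. Replace $R$ and $\ell^\circ$ by their Moreau envelopes with parameter $\sigma$, mollify at radius $\sigma^2$, and add $\tau\|\cdot\|^2/2$. Take $\xi=\sigma\xi^\circ$, with $\xi^\circ$ standard Gaussian. Steps 1–4 apply with constants independent of $\tau$.

For $p=-(\mathsf S+\tau)\zeta_\tau\in\partial\Psi(\zeta_\tau)$, the envelope has gradient $p$ at $\zeta_\tau+\sigma p$. Its gradient is $1/\sigma$-Lipschitz. Hence this point solves (A2) with error $O(\sigma(1+\|\zeta_\tau\|))$, for fixed $A$ and $\xi^\circ$. By strong monotonicity, the exact solution is within $O(\tau(1+\|\zeta_\tau\|))$ of $\zeta_\tau$. It therefore converges to $\zeta$ in the one-point compactification.

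The joint laws of the solution and $(e,f,Z,g,G)$ are tight by (iii). Take a weak limit. The decomposition and (i) are closed conditions, and the failure of (A1) is an open condition. Finally, the proofs of (ii) and (iii) bound $\mathbb E\phi$ by a multiple of the $L^2$ norm of $\phi$ under the comparison law. These inequalities pass to the limit for bounded continuous $\phi\ge0$, and then extend to indicators by approximation. ∎

### 2. Several rounds and the final fit

Applying Lemma 4 repeatedly, with $e_j$ and $f_j$ added to $\mathcal X$ and $\mathcal W$ after round $j$, leads to decompositions

$$
A=\sum_{j=1}^T(f_jZ_j^{\rm T}+g_je_j^{\rm T})+B.\tag{A7}
$$

The $e_j$ are orthonormal, as are the $f_j$. For $v\in\mathbb R^N$, put

$$
\hat g_j=\frac{g_j}{\sqrt M},\qquad q_j=\frac{Z_j\cdot v}M,\qquad u_j=\frac{e_j\cdot v}{\sqrt M},\qquad
y_v=y-\sum_j(q_jf_j+u_j\hat g_j),
$$

and

$$
\mathcal E(v)=\|P_{\mathcal W}y_v\|^2+(1-r)\left(\|P_{\mathcal W^\perp}y_v\|^2+\frac{\|P_{\mathcal X^\perp}v\|^2}M\right).\tag{A8}
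$$

**Lemma 5.** *Fix $S$, $\delta>0$ and the vectors in (A7), and let $B$ be standard Gaussian from $\mathcal X^\perp$ to $\mathcal W^\perp$. Then w.h.p. $D(S)\le(1+\delta)\min_{\mathbb R^S}\mathcal E$. Moreover, w.h.p. every $v\in\mathbb R^S$ satisfies*

$$
\|y-Av/M\|^2\ge(1-\delta)\mathcal E(v_1)
$$

*for some $v_1\in\mathbb R^S$ with $\|v_1\|\le\|v\|$.*

*Proof.* Let $V_0\subset\mathbb R^S$ consist of the vectors orthogonal to all $e_j$ and $Z_j$. Its orthogonal complement $V_1$ in $\mathbb R^S$ has dimension at most $2T$. The space $AV_0=BV_0$ is a uniformly random subspace of $\mathcal W^\perp$, of dimension $k-O(1)$, and is independent of $B|_{V_1}$.

Projection away from $BV_0$ multiplies squared norms by $(1-r)(1\pm\delta/3)$ w.h.p., uniformly on any independent subspace of $\mathcal W^\perp$ of bounded dimension. Gaussian concentration in bounded dimension also gives, uniformly for $v_1\in V_1$,

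$$
\|P_{\mathcal W^\perp}y_{v_1}-Bv_1/M\|^2=(1\pm\delta/3)\big(\|P_{\mathcal W^\perp}y_{v_1}\|^2+\|P_{\mathcal X^\perp}v_1\|^2/M\big).
$$

Thus the minimum of $\|y-Av/M\|^2$ over $v_1+V_0$ is $(1\pm\delta)\mathcal E(v_1)$. Since $\mathcal E$ is minimized over $v_1+V_0$ at $v_1$, both claims follow. ∎

The LS coefficients are bounded. Indeed, $\|A\|\le C\sqrt M$ w.h.p., and the $k$-sparse unit vectors have a $(\nu/C)$-net of size at most $2^N(3C/\nu)^k$. Each net point satisfies $\|Av\|\le2\nu\sqrt M$ with probability at most $(4\nu)^M$. Since $r<1$, a sufficiently small constant $\nu$ gives $\|Av\|\ge\nu\sqrt M\|v\|$ for all $k$-sparse $v$, w.h.p. On this event, the minimizer of $\|y-Av/M\|$ on any support of size $k$ satisfies

$$
\|v\|\le K_0\sqrt M,\qquad K_0=1/\nu.\tag{A9}
$$

Given $\psi$, $K$ and $\delta$, call round $j$ *good* if the following hold.

1. We have $|\|\hat g_j\|-1|\le\delta$, and the projection of $\hat g_j$ onto $\operatorname{span}\{y,f_i,g_i:i<j\}$ has norm at most $\delta$.
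2. We have $\|Z_j\|\le2\sqrt N$, and any $M$ coordinates of $Z_j$ have norm at most $4\sqrt{(1+L)M}$.
3. Inequality (A1) holds for $(X_j,Z_j)$ and every $\mu\in\operatorname{span}\{e_i:i<j\}$ with $\|\mu\|\le K\sqrt M$.

In the setting of Lemma 4, a round is good w.h.p. The first two conditions follow from (iii) and Gaussian tail bounds, with a union bound over the $\binom NM$ coordinate sets. The third follows from (iv) on a finite net.

**Lemma 6.** *Let $\mathcal E_{\min}$ be the infimum of $\mathcal E(v)$ over all sequences of $T$ good rounds and all $k$-sparse $v$ satisfying (A9). Every $T$-round convex method has $D(S)\ge(1-\delta)\mathcal E_{\min}$ w.h.p.*

*Proof.* Say that a method wins if some $v\in\mathbb R^S$ satisfying (A9) has $\|y-Av/M\|^2<(1-\delta)\mathcal E_{\min}$. Let $p_j$ be the supremum of the winning probability over fixed sequences of $j$ good rounds and methods with $T-j$ rounds left, when the remaining block of $A$ is exactly Gaussian.

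Lemma 5 gives $p_T\le\exp(-cM)$. By Lemma 4(i), the output of the next program is determined by $(\zeta,e,f,Z,g)$. Hence Lemma 4(ii) gives

$$
p_{j-1}\le\exp(-cM)+CM\sqrt{p_j}.
$$

Thus $p_0$ is exponentially small. It remains to add the probability that (A9) fails. ∎

## Appendix B: Calculations for one round

For $T=1$, write $x_0=f\cdot y$, $p=x_0+X\cdot v/M$ and $q=Z\cdot v/M$. In a good round, $y$ and $\hat g$ are orthonormal up to $O(\delta)$. Also $f\cdot\hat g=-\|X\|/\sqrt M$ and $f\cdot y_v=p-q$. For bounded $\|v\|^2/M$, we obtain

$$
\mathcal E(v)=(p-q)^2+(1-r)\Big(1+\frac{\|v\|^2}M-p^2\Big)+O(\delta),\qquad x_0^2+\frac{\|X\|^2}M\le1+O(\delta).\tag{B1}
$$

### 1. Performance of the pruned method

Let $\operatorname{soft}(z;t)=\operatorname{sign}(z)(|z|-t)_+$. In this subsection, $o(1)$ denotes a quantity smaller than any fixed tolerance w.h.p.

Apply Lemma 4 to (3), whose dual solution has $\|w\|\le1$. The event $x=0$ requires $\|A^{\rm T}y\|_\infty\le t$, which is exponentially unlikely. Otherwise $w\ne0$, and $A^{\rm T}w=\|w\|(Z-X)$. Since $X$ is a nonnegative multiple of $x$, condition (2) gives

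$$
X=\operatorname{soft}(Z;t/\|w\|).
$$

Using $\langle z(z-t)_+\rangle=d$ and Lemma 4(iii), we get $ab=Z\cdot X\le(d+o(1))M$.

If $y=Ax=\|x\|(g+bf)$, then

$$
g\cdot y=\frac{\|g\|^2-ab}{\|g+bf\|}\ge c\sqrt M,
$$

because $d<1$. This is also exponentially unlikely. Hence the residual is a positive multiple of $w=f$, and $X=\operatorname{soft}(Z;t)$. Furthermore, $f$ is a linear combination of $y$ and $g$ with a positive coefficient on $y$. Therefore $x_0=\sqrt{1-P}+o(1)$.

The selected set consists of the $k$ largest $|Z_i|$. Projecting $v\in\mathbb R^S$ onto $\operatorname{span}(X_S,Z_S)$ preserves $p$ and $q$ and does not increase $\|v\|$. The normalized Gram matrix of these two vectors has a nonsingular limit.

Now write $x(z)=(z-t)_+$. Lemmas 4(ii) and 5, together with (A9) and (B1), show that $D(S)$ is within $o(1)$ of

$$
\min_V\big\{(p-q)^2+(1-r)(1+\langle V^2\rangle-p^2)\big\},\qquad p=\sqrt{1-P}+\langle xV\rangle,\quad q=\langle zV\rangle,\tag{B2}
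$$

where $V$ ranges over functions supported on $z>\beta$.

To evaluate this minimum, note that $P=d-t\langle x\rangle<1$. Put

$$
v=\sqrt{1-P}\,V,\qquad m=\langle x(v-x)\rangle,\qquad\Omega=\langle v-x\rangle.
$$

The objective multiplied by $1-P$ becomes

$$
(1-d-t\Omega)^2+(1-r)\big(\langle(v-x)^2\rangle-m^2\big).\tag{B3}
$$

This is strictly convex in $v$. Its minimizer satisfies

$$
v=\big((1+m)x+\rho t\big)\mathbf 1_{z>\beta},\qquad(1-r)\rho=1-d-t\Omega.\tag{B4}
$$

It follows that $t\langle v\rangle=1-P-(1-r)\rho$ and $\langle(v-x)^2\rangle=m(m+P)+\rho t\langle v\rangle-m$. Substitution shows that (B2) equals $(1-r)(\rho-m)$.

With $P_n=\langle x^n\mathbf 1_{z>\beta}\rangle$, the equations for $m$ and $\rho$ are

$$
\begin{aligned}
(1-P_2)(1+m)-tP_1\rho&=1-P,\\
tP_1(1+m)+(1-r+rt^2)\rho&=1-P.
\end{aligned}\tag{B5}
$$

Here $P_1=U-rt$ and $P_2=r+(\beta-2t)U+rt^2$. Solving gives $(1-r)(\rho-m)=\mathcal D(t)$, which proves Theorem 1(b).

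### 2. Choice of the threshold

By (B4) and (B5),

$$
\Omega=mP_1+\rho tr-\langle x\mathbf 1_{z<\beta}\rangle,\qquad(1-P_2)m=\rho tP_1-(P-P_2).
$$

At $t=\beta$, both $m$ and $\Omega$ are positive multiples of $\rho$, and $(1-r)\rho+t\Omega=1-r$. Hence $0<\rho<1$ and $m,\Omega>0$.

At $t=t_0$, the assumption $\Omega\ge0$ would give $\rho\le0$, then $m<0$, and then $\Omega<0$. Thus $\Omega<0$ there. By continuity, $\Omega=0$ at some $t_*\in(t_0,\beta)$.

At $t_*$ we have $\rho=(1-d)/(1-r)\in(0,1)$. With $h=\beta-t_*$, the identity $m=\langle(x-h)(v-x)\rangle$ becomes

$$
m\big(1-\langle x(x-h)\mathbf 1_{z>\beta}\rangle\big)=\langle x(h-x)\mathbf 1_{z<\beta}\rangle+\rho t_*\langle(x-h)\mathbf 1_{z>\beta}\rangle.
$$

Since $P_2<1$, this gives $m>0$. The value of (B3) is positive, so

$$
\theta:=\rho-m\in(0,1),\qquad\mathcal D(t_*)=(1-r)\theta.
$$

In subsections 3 and 4, the constants $m,\rho,\theta$ keep these values. Let $x_*,v_*$ be the corresponding functions. Then $v_*=(\rho z+(1-\theta)x_*)\mathbf 1_{z>\beta}$. From $\langle zv_*\rangle=1+m-(1-r)\rho$ and $\langle x_*v_*\rangle=P+m$, we obtain

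$$
\mathcal G:=\langle(1-\theta)x_*^2-v_*^2\rangle=(1-r)\rho^2+1-\theta-(1+m)^2.\tag{B6}
$$

### 3. Global optimality of the soft threshold

Put $\omega=v_*(\beta+)>0$, and define

$$
\begin{aligned}
\psi(x,z)&=\min_v\big\{\theta v^2-2\rho zv+(1-\theta)(v-x)^2+\omega^2\mathbf 1_{v\ne0}\big\}\\
&=(1-\theta)x^2-\big([\rho z+(1-\theta)x]^2-\omega^2\big)_+.
\end{aligned}\tag{B7}
$$

**Lemma 7.** *We have $\underline\psi\ge\alpha(\mathcal G+r\omega^2)$.*

*Proof.* For a function $x$ on $\mathbb R$, write $\bar v=\rho z+(1-\theta)x$. We first minimize

$$
F_s(x)=\mathbb E\big[(1-\theta)x^2-\bar v^2\mathbf 1_{z>s}\big]
$$

over 1-Lipschitz functions, and then optimize the cut point $s$.

**The candidates.** Take $x_s=(z-s+h)_+$ and $v_s=(\rho z+(1-\theta)x_s)\mathbf 1_{z>s}$, with $h\ge0$ chosen so that $\mathbb E(v_s-x_s)=0$. In terms of the Mills ratio $\mathcal M=Q/\varphi$, this condition is

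$$
I(h,s):=\int_0^h(h-u)\exp(su-u^2/2)\,du=m+\theta(s-h)\mathcal M(s).\tag{B8}
$$

The representation $\mathcal M(s)=\int_0^\infty\exp(-su-u^2/2)\,du$ gives $\mathcal M'<0<\mathcal M''$. Also $s\mathcal M=1+\mathcal M'$, which increases from $-\infty$ to $1$.

Let $s_0<0$ solve $m+\theta s_0\mathcal M(s_0)=0$. For $s\ge s_0$, equation (B8) has a unique solution $h(s)\ge0$. It is continuously differentiable, with $h(s_0)=0$ and $h(\beta)=\beta-t_*$. Along this solution, $I<m+\theta=\rho$.

**The jump of $v_s$ increases with $s$.** The kernel $E(u)=\exp(su-u^2/2)$ satisfies $E(u)E(u')\ge E(u+u')$ for $u,u'\ge0$. Hence

$$
I\,\partial_hI\ge\iint_{u,u'\ge0,\ u+u'\le h}(h-u-u')E(u+u')\,du\,du'=\partial_sI.
$$

Differentiating (B8) now gives

$$
(\partial_hI+\theta\mathcal M)h'=-\partial_sI+\theta(\mathcal M''-h\mathcal M')\ge-\rho\,\partial_hI.
$$

Thus $h'\ge-\rho$. The jump $\omega(s)=\rho s+(1-\theta)h(s)$ therefore has derivative at least $\theta\rho>0$. Since $\omega(s_0)<0$ and $\omega(\beta)=\omega$, it vanishes at a unique $s_1\in(s_0,\beta)$.

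**Optimality at fixed $s$.** The functional $F_s$ is convex, with gradient $2(1-\theta)(x_s-v_s)$ at $x_s$. Set

$$
W(z)=\int_z^\infty(v_s-x_s)\varphi.
$$

This function vanishes for $z\le s-h$. It is nonnegative elsewhere, because $v_s-x_s$ has mean zero, is negative on $(s-h,s)$, and is affine with slope $m>0$ beyond $s$. For every 1-Lipschitz $x$, integration by parts gives

$$
\mathbb E[(x_s-v_s)(x-x_s)]=\int_{s-h}^\infty W(z)\Big(1-\frac{dx}{dz}\Big)dz\ge0.
$$

Hence $F_s(x)\ge F(s):=F_s(x_s)$.

The functional $\mathbb E[(1-\theta)x^2-\bar v_+^2]$ is also convex. At $x_{s_1}$ it has the same value and gradient as $F_{s_1}$, because $\omega(s_1)=0$. It is therefore at least $F(s_1)$ on 1-Lipschitz functions.

**Optimality of the cut point.** When $F(s)$ is differentiated, the contribution from the threshold $s-h$ vanishes, since $\mathbb E(v_s-x_s)=0$. Consequently,

$$
\frac d{ds}\big[F(s)+\omega^2Q(s)\big]=(\omega(s)^2-\omega^2)\varphi(s).
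$$

The bracket is thus minimized over $[s_1,\infty)$ at $s=\beta$.

Let $\psi^+(x,z)=(1-\theta)x^2-(\bar v_+^2-\omega^2)_+$. If $x$ is nondecreasing and 1-Lipschitz, then $\bar v$ crosses $\omega$ at a unique point $s$, and

$$
\mathbb E\psi^+(x(z),z)=F_s(x)+\omega^2Q(s).
$$

This is at least $F(s)+\omega^2Q(s)$ if $s\ge s_1$, and at least $F(s_1)+\omega^2Q(s_1)$ otherwise. In both cases it is at least

$$
F(\beta)+\omega^2Q(\beta)=\frac\alpha2(\mathcal G+r\omega^2).
$$

Finally, $\psi(x,z)\ge\psi^+(x_+,z)+\psi^+((-x)_+,-z)$. Apply the last bound to the functions $\eta(z)_+$ and $(-\eta(-z))_+$, and add. ∎

### 4. The lower bound

Consider a good round for the test function (B7), with $\mu=0$. Lemma 7 shows that every $k$-sparse $v$ satisfies

$$
\theta\frac{\|v\|^2}M-2\rho q+(1-\theta)\frac{\|v-X\|^2}M\ge\mathcal G-O(\delta).
$$

Now let $v$ satisfy (A9), and put $\gamma=p/(1+m)$. Apply the inequality to $v/\gamma$ and multiply by $\gamma^2$. The resulting inequality also holds when $\gamma=0$. Add the nonnegative term $(1-\theta)(1-\gamma x_0)^2$ to its left side, and use

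$$
(1-\gamma x_0)^2+\frac{\|v-\gamma X\|^2}M\le1+\frac{\|v\|^2}M-2\gamma p+\gamma^2+O(\delta).
$$

With (B6) and $\rho+1-\theta=1+m$, we find

$$
\begin{aligned}
1+\frac{\|v\|^2}M-\theta&\ge p^2-2\rho\gamma(p-q)+(1-r)\rho^2\gamma^2-O(\delta)\\
&\ge p^2-\frac{(p-q)^2}{1-r}-O(\delta).
\end{aligned}
$$

By (B1), $\mathcal E(v)\ge(1-r)\theta-O(\delta)$. Lemma 6 gives the lower bound $\mathcal D(t_*)$ for every one-round method. Part (b) then forces $\mathcal D(t_*)=\mathcal D_*$, proving part (a).

For the strict inequality in (c), keep the minimizer $V$ of (B2) at $t=\beta$ fixed, and decrease $t$. At $t=\beta$,

$$
\frac{dp}{dt}=-\frac\Omega{\sqrt{1-P}}<0,
$$

while the derivative of the objective with respect to $p$ is

$$
2(rp-q)=\frac{2(1-r)(\rho-1-m)}{\sqrt{1-P}}<0.
$$

Here all quantities are evaluated at $t=\beta$. Decreasing $t$ therefore strictly decreases the objective. This completes the proof of Theorem 1. ∎

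### 5. The limit $\alpha\to0$

Uniformly for $t\in[t_0,\beta]$, we have $t^2\sim2L$. For $s\ge0$, the ratio $Q(t+s/t)/Q(t)$ tends to $\exp(-s)$ and is bounded by it. With $H=\ln(d/r)$, it follows that, up to uniform $o(1)$ errors,

$$
t(\beta-t)=H,\qquad t^2P=2d,\qquad tP_1=r(1+H),\qquad t^2P_2=r(2+2H+H^2).
$$

Equations (B5) give $t^2\rho=r^{-1}-1-H+o(1)$ and $t^2m=1+H+r-2d+o(1)$. Thus

$$
\frac{t^2\mathcal D(t)}{1-r}=\frac1r-r+2\ln r+2(d-1-\ln d)+o(1).
$$

The leading term is minimized at $d=1$, while $t=\beta$ corresponds to $d=r$. This proves Theorem 2. ∎

## Appendix C: Calculations for several rounds

### 1. The lower bound

Assume $L\ge1$, and set

$$
h=\frac{1-r}{48\sqrt L},\qquad\Delta=\frac{h\sqrt{1-r}}2,\qquad\psi(x,z)=\min\{1,x^2/h^2\}-z\operatorname{soft}(x;h).
$$

Gaussian integration by parts gives $\mathbb E[z\operatorname{soft}(\eta(z);h)]\le\mathbb P(|\eta(z)|>h)$, so $\underline\psi\ge0$. Define good rounds using this $\psi$, the constant $K=K_0L^T$, and a sufficiently small $\delta$.

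**Sparse vectors near a convex solution.** Let $\mu$ be as in condition 3 of a good round $j$. We claim that

$$
v\text{ is }k\text{-sparse and }\|v-\mu-X_j\|\le\Delta\sqrt M\quad\Longrightarrow\quad Z_j\cdot v<M.\tag{C1}
$$

Put $Y=\operatorname{soft}(\mu+X_j;h)$. In (A1), bound the first term of $\psi$ by $1$ on the support of $v$, and by $x^2/h^2$ elsewhere. This gives

$$
Z_j\cdot Y/M\le k/M+\Delta^2/h^2+\delta.
$$

The vector $v-Y$ has at most $k+M\Delta^2/h^2\le M$ nonzero entries, and its norm is at most $(\Delta+h)\sqrt M$. By condition 2,

$$
Z_j\cdot(v-Y)/M\le6\sqrt L(\Delta+h)\le(1-r)/4.
$$

Hence $Z_j\cdot v/M\le k/M+(1-r)/2+\delta<1$, proving (C1).

**Backward recursion.** Fix $T$ good rounds and a $k$-sparse $v$ satisfying (A9). Put

$$
\varrho=\sqrt{\frac{\mathcal E(v)}{1-r}},\qquad H_{T+1}=\varrho+L^{-T},\qquad H_j=H_{j+1}+|q_j|+|u_j|.
$$

By (A8), both $\|y_v\|$ and $\|P_{\mathcal X^\perp}v\|/\sqrt M$ are at most $\varrho$.

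Take the inner product of $y_v$ with $\hat g_j$. The coefficients $q_i,u_i$ are bounded independently of $\delta$. Thus the contributions of $y$, of the earlier rounds, and of $\|\hat g_j\|^2-1$ total $O(\delta)$, which we make smaller than $L^{-T}$. Since $f_j\cdot\hat g_j=-a_j/\sqrt M$ and $\|\hat g_i\|\le2$, we obtain

$$
\big|u_j-q_ja_j/\sqrt M\big|\le4H_{j+1}.\tag{C2}
$$

Let $v_{<j}$ be the projection of $v$ onto $\operatorname{span}\{e_i:i<j\}$. Then (C2) gives

$$
\|v-v_{<j}-q_jX_j\|\le5H_{j+1}\sqrt M.
$$

Suppose that $|q_j|\ge5H_{j+1}/\Delta$. Then $|q_j|\ge L^{-T}$, so $\mu=v_{<j}/q_j$ has norm at most $K\sqrt M$. The vector $v/q_j$ satisfies the hypothesis of (C1), although $Z_j\cdot(v/q_j)=M$. This is a contradiction.

Therefore $|q_j|<5H_{j+1}/\Delta$. By (C2), $|u_j|\le2|q_j|+4H_{j+1}$, and so

$$
H_j\le\frac{20}\Delta H_{j+1}.
$$

On the other hand, the definition of $y_v$ gives $1=\|y\|\le2H_1$. Hence

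$$
\varrho+L^{-T}\ge\tfrac12(\Delta/20)^T.
$$

The number $\Delta$ is $L^{-1/2}$ times a constant depending only on $r$. For sufficiently small $\alpha$, it follows that

$$
\mathcal E(v)\ge\frac{1-r}{16}\left(\frac\Delta{20}\right)^{2T}.
$$

Lemma 6 now proves (6).

### 2. The upper bound

Divide the columns into $T$ blocks of size $\lfloor N/T\rfloor$, and put $k'=\lfloor k/T\rfloor$. In round $j$, take $\ell(u)=\|y-u\|^2/2$, and let $R$ constrain $x$ to the columns already selected. The dual solution $w$ is the LS residual. Add the $k'$ columns of block $j$ with the largest $|(A^{\rm T}w)_i|$. After the last round, pad the support to size $k$.

Block $j$ is independent of the earlier selections. Work in the orthogonal complement of the earlier columns, which has dimension $n\le M$. Let $\mathsf z\in\mathbb R^{k'}$ contain the components of the new columns along $w/\|w\|$. Their other components form an independent $(n-1)\times k'$ standard Gaussian matrix $G$. The squared residual is multiplied by

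$$
\min_v\{(1-\mathsf z\cdot v)^2+\|Gv\|^2\}=\frac1{1+\mathsf z^{\rm T}(G^{\rm T}G)^{-1}\mathsf z}\overset{\rm law}=\frac{\chi^2_{n-k'}}{\chi^2_{n-k'}+\|\mathsf z\|^2}.
$$

The selected fraction of the block tends to $\alpha r$, so the smallest selected $|\mathsf z_i|$ converges to $\beta$. Up to any fixed tolerance, the factor is therefore at most $(T-r)/(r\beta^2)$ w.h.p. Since $\beta^2\sim2L$, this is less than $T/(2rL)$ for sufficiently small $\alpha$. Multiplying over the rounds proves (7), and completes the proof of Theorem 3. ∎
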